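# On Gibbs resampling of Markov random fields in an arbitrary phase

Claude

*Autonomous unpublished manuscript*

**Abstract:** Truquet (2011) resampled a Markov random field by running a Gibbs sampler on a kernel estimate of its local conditional distribution. He proved consistency for planar mixing fields under Dobrushin's contraction condition. We remove the mixing and contraction hypotheses for fields with values in a compact interval and a continuous, translation invariant potential of finite range. If the sampler is started from the data and stopped after a slowly growing mean number of sweeps, then, in every dimension and for every Gibbs measure, the bootstrap distribution converges almost surely to the pure phase containing the sample. For stationary ergodic fields, this procedure also estimates the distribution of a Lipschitz linear statistic given the boundary, provided the limiting conditional variance per site is positive and finite. We characterize when it then estimates the unconditional distribution. Finally, in dimension at most two, the sampler run to equilibrium, with random or raster scan, is consistent for all boundary conditions and all growing rectangles if and only if the Gibbs measure is unique.

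**AMS subject classifications:** Primary 62M40; secondary 62G09, 60K35.

**Keywords and phrases:** Markov random fields, bootstrap, Gibbs sampler, phase transition.

## 1. Introduction

This paper concerns the range of validity of the resampling scheme for Markov random fields introduced by Truquet [23]. The scheme descends from the local bootstrap of Paparoditis & Politis [19] for time series and from its adaptation to texture synthesis by Levina & Bickel [14]. From one observed image, the distribution of a pixel given its neighbors, or local conditional distribution (LCD), is estimated by kernel regression. A replicate is then produced by a Gibbs sampler in which the estimate replaces the LCD.

The estimated conditional distributions are in general not those of any random field, so the law of the replicate is hard to describe. The main theorem of [23] shows that this law converges to the law of the data, for a planar mixing field and a random visiting scheme, under Dobrushin's condition. That condition requires weak interactions and excludes phase transitions. Two questions are left open in [23]. Is uniqueness of the Gibbs measure enough? Does the scheme approximate the distribution of linear statistics?

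We prove three results. They assume a continuous, translation invariant potential of finite range on a compact interval, and standard conditions on the kernel and the bandwidth. None assumes mixing.

First, even uniqueness is unnecessary if the sampler is started from the data and stopped at a suitable time. The bootstrap distribution then converges almost surely to the pure phase from which the sample was drawn. This holds for every Gibbs measure, stationary or not, in every dimension (Theorem 2).

Secondly, for stationary ergodic fields, this procedure reproduces the fluctuations of Lipschitz linear statistics given the boundary, whenever their conditional variance per site has a positive finite limit (Theorem 3). We give a necessary and sufficient condition for unconditional validity in that case. It holds in every stationary pure phase of a ferromagnetic pair model with finite susceptibility, whether or not other phases coexist with it.

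Thirdly, in dimension at most two, uniqueness is exactly the condition under which the equilibrium sampler of [23] is consistent for all boundary conditions and all growing rectangles (Theorem 4). This includes the raster scan, which is used in the simulations of [23] but is analyzed there only on a fixed rectangle.

The closest later results that we know are the perturbation bounds of Lin, Liu & Smith [16] and Lin, Smith & Zhao [17]. Their general bounds concern finite state spaces and assume strong spatial mixing or a factorization inequality for the entropy. Starting a sampler from the data is an established idea in machine learning (Hinton [10]). Koehler, Lee & Vuong [13] justify it for multimodal distributions, given independent samples and a higher-order spectral gap. Here there is one sample, which serves both for estimation and as the starting point, and no spectral gap is assumed. The block bootstrap of Politis & Romano [20] handles linear statistics under strong mixing.

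The proofs borrow several tools. Estimation without mixing uses the coding idea of Besag [2], as in the parametric work of Comets [5]. The almost sure convergence in Theorem 2 uses the square function argument of Stein [22]. The entropy argument behind Theorem 4 is due to Holley & Stroock [11] for the stochastic Ising model. We adapt it to continuous states and deterministic scans.

Section 2 recalls the scheme and its known consistency property. Section 3 states our results, and Section 4 treats pairwise interactions. The assumptions are listed in the last section, which also contains all proofs.

## 2. The approximated Gibbs sampler

### 2.1. Principle

Let $S=[0,1]$ and $\Omega=S^{\mathbb Z^d}$, and fix an integer $o\ge1$. We use the following notation.

- $\|\cdot\|$ is the supremum norm, $\Lambda_r=\{i\in\mathbb Z^d:\|i\|\le r\}$, $\mathcal N=\Lambda_o\setminus\{0\}$ and $v=|\mathcal N|$.
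- $(\theta_ix)_j=x_{i+j}$. A function on $\Omega$ is local if it depends on finitely many coordinates.
- For $T\in\mathbb N^d$, $J_T=\prod_k\{-T_k,\dots,T_k\}$, $n=|J_T|$ and $I_T=\{s:s+\Lambda_o\subset J_T\}$.
- $\underline T=\min_kT_k$, and $T\to\infty$ means $\underline T\to\infty$.

Let $\Phi=(\phi_A)$ be a potential of range $o$. For finite $V$, the kernel $\gamma_V(\cdot|x)$ keeps $x_{V^c}$ and draws $x_V$ from the density proportional to $\exp\sum_{A\cap V\ne\emptyset}\phi_A(x_A)$. We write $\gamma_i=\gamma_{\{i\}}$. The set of Gibbs measures is
$$\mathcal G(\Phi)=\{\nu:\ \nu\gamma_V=\nu\text{ for all finite }V\}.$$
The LCD $F(\cdot|y)$ is the law of the value drawn by $\gamma_0$ when $x_{\mathcal N}=y$.

A field $X$ with law $\mu\in\mathcal G(\Phi)$ is observed on $J_T$. With $Y_s=X_{s+\mathcal N}$, a positive kernel $W$ and a bandwidth $b=b_T$, the LCD is estimated by
$$F_T(\cdot|y)=\frac{\sum_{s\in I_T}W((y-Y_s)/b)\,\delta_{X_s}}{\sum_{s\in I_T}W((y-Y_s)/b)}.$$
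Let $\hat\gamma_i$ be the kernel which replaces $x_i$ by a draw from $F_T(\cdot|x_{i+\mathcal N})$.

Fix a rectangle $R$ and a boundary condition $z$ outside $R$. One step of the *random* visiting scheme applies $\hat\gamma_i$ at a uniformly chosen $i\in R$. One step of the *raster* scheme applies all the $\hat\gamma_i$, $i\in R$, in lexicographic order. Each chain has a unique invariant law $\mu^*_{T,R}$, which we regard as a measure on $\Omega$ by completing configurations with $z$.

### 2.2. The known consistency result

Let $\delta_j(f)$ be the Lipschitz constant of $f$ in the coordinate $j$, and set
$$d_R(\nu,\nu')=\sup\Big\{|\nu(f)-\nu'(f)|:\ f\text{ a function of }x_R,\ \sum_j\delta_j(f)\le1\Big\}.$$
Let $\alpha$ be the sum over $j\in\mathcal N$ of the Lipschitz constants of $y\mapsto F(\cdot|y)$ in the coordinate $j$, for the Wasserstein distance of order one.

**Theorem 1** (Theorem 3 in [23]). *Let $d=2$, and let $X$ satisfy the stationarity, mixing and smoothness assumptions of [23, Section 6.1]. If $\alpha<1$, then for the random scheme, almost surely,*
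$$d_R\big(\mu^*_{T,R},\gamma_R(\cdot|z)\big)\le\frac1{1-\alpha}\sup_y\int_S\big|F_T([0,u]|y)-F([0,u]|y)\big|\,du,$$
*and $\mu^*_{T,R_T}\to\mu$ weakly whenever $R_T\nearrow\mathbb Z^2$.*

## 3. Consistency without contraction or mixing

Assumptions (A1)–(A3) of Section 5.1 are in force from now on. In brief, $\Phi$ is continuous, translation invariant and of range $o$; $W$ is positive, bounded and Lipschitz, with a finite first moment; $b\to0$ and $nb^{v+1}\to\infty$. Put
$$\omega(h)=\sup_{\|y-y'\|\le h}\ \sup_A|F(A|y)-F(A|y')|,$$
$$\varepsilon_T=b+\omega(b)+\sqrt{\frac{b^{-1}+\log n}{nb^v}},\qquad\bar\varepsilon_T=\varepsilon_T+\frac1{\underline T}.$$
Both $\varepsilon_T$ and $\bar\varepsilon_T$ tend to zero.

### 3.1. The sampler started from the data

For finite $R$, define
$$\hat P^R_t=\exp\Big(t\sum_{i\in R}(\hat\gamma_i-I)\Big),\qquad P^R_t=\exp\Big(t\sum_{i\in R}(\gamma_i-I)\Big).$$
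Thus $\hat P_t^R$ is the random scheme run for a Poisson number of steps with mean $t|R|$, that is, for $t$ sweeps on average. A replicate is generated as follows.

1. Choose any rectangle $R_T\supset I_T$ and a deterministic time $t_T$.
2. Choose from the data a configuration $x^T$ equal to $X$ on $J_T$, for instance the periodic extension of the sample.
3. Draw $X^*$ from $\hat P^{R_T}_{t_T}(x^T,\cdot)$.

The symbols $\mathbb P^*$, $\mathbb E^*$ and $\operatorname{Var}^*$ refer to the conditional law given $X$.

### 3.2. Asymptotics in an arbitrary phase

Let $\mu^X$ be the conditional distribution of $\mu$ given the tail $\sigma$-field, evaluated at $X$. Almost surely it is an extreme point of $\mathcal G(\Phi)$, or *pure phase*. It equals $\mu$ when $\mu$ is extreme, and in particular when $\mathcal G(\Phi)=\{\mu\}$ (see [9, Chapter 7]).

**Theorem 2.** *Let $d\ge1$ and let $\mu\in\mathcal G(\Phi)$ be arbitrary.*

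*(i) There is a constant $C$ such that, almost surely for all large $T$,*
$$d_R\big(\hat P^R_t(x,\cdot),P^R_t(x,\cdot)\big)\le C\varepsilon_T\,t^{d+1}$$
*for all rectangles $R$, all $x\in\Omega$ and all $t\ge1$.*

*(ii) If $t_T\to\infty$ and $\bar\varepsilon_Tt_T^{d+1}\to0$, then almost surely*
$$\mathbb P^*(X^*\in\cdot)\longrightarrow\mu^X\quad\text{weakly}.$$

**Notes**

1. No other limit can be asked for. A procedure that is almost surely consistent in every pure phase must converge to $\mu^X$ under a mixture of phases.
2. The statement is conditional on the data, so a procedure returning the sample would not satisfy it. Locally, the replicate retains the phase of the sample and forgets everything else.
3. The origin plays no special role. Suppose that $\mu$ is stationary and extreme, that $x^T$ is the periodic extension of the sample, and that $R_T$ is a union of its tiles. Under the conditions of (ii), for every local Lipschitz $f$,
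$$\frac1{|R_T|}\sum_{i\in R_T}\big|\mathbb E^*f(\theta_iX^*)-\mu(f)\big|\to0\quad\text{in probability}.\tag{3.1}$$

### 3.3. The distribution of linear statistics

Let $g$ be a Lipschitz function of $x_{\Lambda_a}$, and put $g_i=g\circ\theta_i$. For a rectangle $B$, define
$$H_B=\sum_{i\in B+\Lambda_a}g_i,\qquad V(B)=\mathbb E\operatorname{Var}\big(H_B(X)\,\big|\,X_{B^c}\big).$$
Let $B_T=\{i:i+\Lambda_{2a}\subset J_T\}$. Then $H_T=H_{B_T}(X)$ is the sum of $g$ over all translates of $\Lambda_a$ contained in $J_T$. Its bootstrap version is $H_T^*=H_{B_T}(X^*)$.

Let $\mathcal F_T=\sigma(X_{B_T^c})$. By the Markov property, conditioning $H_T$ on $\mathcal F_T$ amounts to conditioning on a frame of bounded width around $B_T$.

**Theorem 3.** *Let $d\ge1$ and let $\mu\in\mathcal G(\Phi)$ be stationary and ergodic. Suppose that $t_T\to\infty$ and $\bar\varepsilon_Tt_T^{2d+1}\to0$.*

*(i) The limit $\sigma^2=\lim V(B_T)/n$ exists in $[0,\infty]$, and $n^{-1}\operatorname{Var}^*(H_T^*)\to\sigma^2$ in probability.*

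*(ii) If $0<\sigma^2<\infty$, then in probability*
$$\sup_u\Big|\mathbb P^*\big(H_T^*-\mathbb E^*H_T^*\le u\big)-\mathbb P\big(H_T-\mathbb E(H_T|\mathcal F_T)\le u\,\big|\,\mathcal F_T\big)\Big|\to0.$$

*(iii) If $0<\sigma^2<\infty$, then*
$$\sup_u\Big|\mathbb P^*\big(H_T^*-\mathbb E^*H_T^*\le u\big)-\mathbb P\big(H_T-\mathbb EH_T\le u\big)\Big|\to0\quad\text{in probability}\tag{3.2}$$
*if and only if*
$$n^{-1/2}\big(\mathbb E(H_T|\mathcal F_T)-\mathbb EH_T\big)\to0\quad\text{in probability}.\tag{3.3}$$

The next criterion involves only the phase $\mu$, and not arbitrary boundary conditions.

**Proposition 1.** *In the setting of Theorem 3, let $\rho(r)=\|\gamma_{\Lambda_r}g-\mu(g)\|_{L^2(\mu)}$. If $\sum_rr^{d-1}\rho(r)<\infty$, then $\sigma^2<\infty$ and (3.3) holds.*

**Notes**

1. When $\alpha<1$, Dobrushin's comparison theorem (see [8]) shows that $\rho$ decays exponentially. Hence (3.2) holds under Dobrushin's condition whenever $\sigma^2>0$.
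2. We have $\sigma^2<\infty$ whenever $\operatorname{Var}(H_T)=O(n)$. By (5.7) below, $\sigma^2>0$ as soon as $V(A)>0$ for one rectangle $A$. This is always so for the sample mean.
3. The subject of the theorem is the bootstrap. Normal limits for the statistic itself are classical under mixing [3] or positive association [18], and they are known without mixing for conditionally centered summands [6].

### 3.4. Asymptotics of the invariant distribution

We now return to the measure $\mu^*_{T,R_T}$ of Theorem 1. The notation $R_T\nearrow\mathbb Z^d$ means that each finite set lies in $R_T$ for large $T$.

**Theorem 4.** *Let $d\le2$, and use either the random or the raster scheme.*

*(i) Almost surely, for all rectangles $R_T\nearrow\mathbb Z^d$ and all boundary conditions, possibly depending on $T$, every weak cluster point of $\mu^*_{T,R_T}$ belongs to $\mathcal G(\Phi)$. In particular, $\mu^*_{T,R_T}\to\mu$ if $\mathcal G(\Phi)=\{\mu\}$.*

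*(ii) If $|\mathcal G(\Phi)|>1$, there are a boundary condition and rectangles $R_T\nearrow\mathbb Z^d$ for which $\mu^*_{T,R_T}$ converges in probability to a Gibbs measure different from $\mu$.*

### 3.5. A convergence rate for the estimated LCD

Divide $S$ into $\lceil1/b\rceil$ intervals of equal length, called bins. Let $\mathcal A_T$ be the family of unions of bins.

**Theorem 5.** *There is a constant $C$ such that, for every $\mu\in\mathcal G(\Phi)$, almost surely for all large $T$,*
$$\sup_{y\in S^{\mathcal N}}\ \max_{A\in\mathcal A_T}|F_T(A|y)-F(A|y)|\le C\varepsilon_T.\tag{3.4}$$

Since $F$ has a bounded density, the distribution functions converge uniformly at the same rate.

### 3.6. The choice of parameters

Suppose that $\Phi$ is Lipschitz and $J_T$ is a cube. The choice $b=n^{-1/(v+3)}$ gives $\bar\varepsilon_T=O(n^{-1/(v+3)})$. By comparison, the exponent obtained under mixing in [23, Theorem 4] is smaller than $1/(2v+2)$.

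With this bandwidth, Theorems 2 and 3 apply with $t_T=\log n$, or with $t_T=n^\kappa$ for $0<\kappa<1/((2d+1)(v+3))$. These choices depend neither on the strength of the interaction nor on the phase. We do not claim that the range of $\kappa$ is optimal. We also give no rate in Theorem 2(ii), where the relaxation speed of the exact sampler intervenes.

## 4. The example of a ferromagnetic pair potential

Let $\psi$ be continuous, and consider the potential whose nonzero terms are
$$\phi_{\{i\}}=\psi(x_i),\qquad\phi_{\{i,i+j\}}=\beta_jx_ix_{i+j},\qquad\beta_j=\beta_{-j}\ge0,\quad j\in\mathcal N.\tag{4.1}$$
After an affine change of the state space, this includes the model of [23, Section 4] with nonnegative couplings. Consistency is obtained there when $\sum_j\beta_j$ is small. Theorem 2 applies for all values of the couplings. For linear statistics we have the following result.

**Proposition 2.** *Let $\mu$ be a stationary extreme Gibbs measure for (4.1) with $\sum_j\operatorname{Cov}(X_0,X_j)<\infty$. Then $\sigma^2<\infty$ and (3.3) holds for every local Lipschitz $g$. Hence, with $t_T$ as in Theorem 3, the approximation (3.2) holds whenever $\sigma^2>0$, and in particular for the sample mean.*

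**Note.** Uniqueness is not assumed. For the decay of correlations in the coexisting low temperature phases of continuous spin ferromagnets, see [4].

## 5. Appendix

### 5.1. Assumptions

**(A1)** The potential $\Phi$ is translation invariant, each $\phi_A$ is continuous on $S^A$, and $\phi_A=0$ when the diameter of $A$ exceeds $o$. The law $\mu$ of $X$ belongs to $\mathcal G(\Phi)$.

**(A2)** The kernel $W:\mathbb R^v\to(0,\infty)$ is bounded and Lipschitz, and $\int(1+\|u\|)W(u)\,du<\infty$.

**(A3)** The bandwidth is deterministic, $b\to0$ and $nb^{v+1}\to\infty$.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $d$, $o$, $\Phi$, $W$ and the local function under study. We write $\|\cdot\|_2$ for the norm of $L^2(\mu)$.

We use three consequences of (A1).

- The density of $\gamma_V(\cdot|x)$ lies between two positive constants that depend only on $\Phi$ and the shape of $V$.
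- The operator $\gamma_V$ preserves continuity. On $L^2(\mu)$ it is the conditional expectation given $x_{V^c}$.
- Finite sets $V_1,\dots,V_m$ at mutual distance greater than $o$ carry independent configurations given the outside of their union, with laws given by the $\gamma_{V_k}$.

### 5.2. Proof of Theorem 5

Split $I_T$ into $(3o+1)^d$ classes according to the residues of the coordinates modulo $3o+1$. Fix a class, and let $\mathbb E'$ be the expectation given the values of $X$ outside the cubes $s+\Lambda_o$, with $s$ in the class. Under $\mathbb E'$, the corresponding vectors $(X_s,Y_s)$ are independent, with densities between $c$ and $C$.

Fix $y$ and $A\in\mathcal A_T$, and put
$$w_s=W((y-Y_s)/b),\qquad h_s=w_s\big(\mathbb 1_A(X_s)-F(A|y)\big).$$
These variables are bounded. Since $W$ is bounded below on $[-1,1]^v$, we have $\mathbb E'w_s\ge cb^v$. Also $\mathbb E'h_s^2\le\mathbb E'w_s^2\le Cb^v$. The convexity of $S^{\mathcal N}$ gives $\omega(\lambda b)\le(1+\lambda)\omega(b)$. Integrating first over $X_s$, we therefore obtain
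$$|\mathbb E'h_s|\le\mathbb E'\big[w_s\,\omega(\|y-Y_s\|)\big]\le Cb^v\omega(b).$$

Apply Bernstein's inequality in each class. For $K>0$ and large $T$, outside an event of probability at most $Ce^{-K}$,
$$\sum_{s\in I_T}w_s\ge cnb^v-C\big(\sqrt{nb^vK}+K\big),\qquad\Big|\sum_{s\in I_T}h_s\Big|\le C\big(nb^v\omega(b)+\sqrt{nb^vK}+K\big).$$
There are $2^{\lceil1/b\rceil}(n+1)^v$ pairs $(A,y)$ with $y$ in the grid of mesh $1/n$. Take $K$ to be a large multiple of $b^{-1}+\log n$. The two bounds then hold for all these pairs with probability at least $1-n^{-2}$. Since $K\le Cnb^v\varepsilon_T^2$, they give $\sum w_s\ge cnb^v$ and (3.4) on the grid.

Moving $y$ to the nearest grid point changes the numerator and the denominator of $F_T(A|y)$ by at most $C/b$. It therefore changes $F_T(A|y)$ by at most $C/(nb^{v+1})\le C\varepsilon_T^2$. It changes $F(A|y)$ by at most $\omega(1/n)\le\omega(b)$. Finally $\sum_{T\in\mathbb N^d}n^{-2}<\infty$, and the Borel–Cantelli lemma applies. $\square$

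### 5.3. Three lemmas on the dynamics

We use the standard graphical construction of particle systems (see [15]). Each site carries an independent Poisson process of rate one. Its points, called rings, have independent marks uniform on $[0,1]^2$. All of this is independent of $X$.

A *local rule* replaces the state at $i$, at each ring of $i$, by a measurable function of the mark and of the current states on $i+\Lambda_o$. The function may depend on $i$. Both $P_t^R$ and $\hat P_t^R$ arise from local rules.

Fix $t\ge1$. A *chain* from $j$ is a sequence of rings at decreasing times in $[0,t]$, the first at $j$, with consecutive sites at distance at most $o$. Let $\mathcal C_j$ be the set of rings in such chains. The expected number of chains of length $k$ from $j$ is at most
$$\frac{((v+1)t)^k}{k!}\le e^{-k}\qquad\text{for }k\ge e^2(v+1)t.\tag{5.1}$$
Counting separately the rings within distance $Ct$ of $j$ and the endpoints of longer chains gives
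$$\mathbb E|\mathcal C_j|\le Ct^{d+1}.\tag{5.2}$$
The state at $j$ at time $t$ is determined by $\mathcal C_j$, its marks, and the initial states at $j$ and within distance $o$ of these rings. In particular, the process is well defined for $R=\mathbb Z^d$.

Fix $a\ge0$. Let $E_{i,r}$ be the event that all rings of all $\mathcal C_j$, $j\in i+\Lambda_a$, lie in $i+\Lambda_{r-o}$. By (5.1) there is $C_0\ge a+o$ such that
$$\mathbb P(E_{i,r}^c)\le Ce^{-cr}\qquad\text{for }r\ge C_0t.\tag{5.3}$$
The event $E_{i,r}$ depends only on the rings in $i+\Lambda_r$. On this event, the states on $i+\Lambda_a$ at time $t$ depend only on the rings, marks, rules and initial states in $i+\Lambda_r$.

**Lemma 1.** *Consider a local rule with a deterministic initial state. For each $i$, let $Z_i$ be a function of the states on $i+\Lambda_a$ at time $t$, bounded by a fixed constant. For $r\ge C_0t$ and finite $D$,*
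$$\sum_{j:\|j-i\|>3r}|\operatorname{Cov}(Z_i,Z_j)|\le Ce^{-cr},\qquad\operatorname{Var}\sum_{i\in D}Z_i\le Cr^d\sum_{i\in D}\mathbb EZ_i^2+C|D|e^{-cr}.$$
*Suppose that, along a sequence of such systems, $t\to\infty$, $t^{2d}=o(|D|^{1/2})$ and $|D|^{-1}\operatorname{Var}\sum_DZ_i\to s^2<\infty$. Then $|D|^{-1/2}\sum_D(Z_i-\mathbb EZ_i)$ converges in law to $N(0,s^2)$.*

**Proof.** If $k=\|i-j\|>3r$, the variables $Z_i\mathbb 1_{E_{i,k/3}}$ and $Z_j\mathbb 1_{E_{j,k/3}}$ are independent. Hence $|\operatorname{Cov}(Z_i,Z_j)|\le Ce^{-ck}$, which gives the first bound. The second follows by using $|\operatorname{Cov}(Z_i,Z_j)|\le(\mathbb EZ_i^2+\mathbb EZ_j^2)/2$ for the remaining pairs.

Take $r=C_0t$. The same argument applies to the variables $Z_i\mathbb 1_{E_{i,r}^c}$ and shows that their sum has variance $o(|D|)$. It therefore suffices to treat the variables $Z_i\mathbb 1_{E_{i,r}}$, which have a dependency graph of degree at most $Cr^d$.

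For $N$ uniformly bounded variables with a dependency graph of maximal degree $M$, the $m$-th cumulant of the sum is at most $C_mN(M+1)^{m-1}$ in absolute value (Janson [12, Lemma 4]). After normalization, the cumulant of order $m\ge3$ is thus $O((r^{2d}|D|^{-1/2})^{m-2})$, which tends to zero. The method of moments concludes the proof. $\square$

The measure $F_T(\cdot|y)$ is atomic and $F(\cdot|y)$ is not, so the two samplers cannot be made to produce equal values. We make them produce values in the same bin.

**Lemma 2.** *Fix $X$ and a large $T$ for which (3.4) holds. Given $R,R'$ and $x,x'$, there is a local rule on pairs $(\hat\xi,\xi)$ such that $\hat\xi_t\sim\hat P^R_t(x,\cdot)$, $\xi_t\sim P^{R'}_t(x',\cdot)$, and the following holds. If $r\ge C_0t$, $i+\Lambda_r\subset R\cap R'$ and $x=x'$ on $i+\Lambda_r$, then*
$$\mathbb E^*|\hat\xi_t(j)-\xi_t(j)|\le C\big(\varepsilon_Tt^{d+1}+e^{-cr}\big),\qquad j\in i+\Lambda_a.$$
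*If $R=R'$ and $x=x'$, the bound holds for all $j$ without the exponential term.*

**Proof.** Suppose $\|y-y'\|\le b$. By (3.4) and the definition of $\omega$, the laws of the bin under $F_T(\cdot|y)$ and $F(\cdot|y')$ are within total variation distance $\delta=C\varepsilon_T<1$. These two measures therefore have a coupling $(1-\delta)\pi_1+\delta\pi_2$ in which $\pi_1$ is carried by pairs lying in a common bin.

Consider a ring in $R\cap R'$, with current neighborhoods $y$ and $y'$. If $\|y-y'\|\le b$, use this coupling, choosing $\pi_2$ exactly when the first coordinate of the mark is at most $\delta$. Otherwise draw the two values independently. Outside $R\cap R'$, update only the component, if any, whose domain contains the site. Each component then has the required law.

Call a ring bad if the first coordinate of its mark is at most $\delta$. Marks are independent of ring times, so by (5.2) the set $\mathcal C_j$ contains a bad ring with probability at most $C\delta t^{d+1}$.

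Suppose that $\mathcal C_j$ has no bad ring and that $E_{i,r}$ occurs. The inputs of a ring of $\mathcal C_j$ are common initial values or outputs of earlier rings of $\mathcal C_j$. By induction in time, the two outputs of each such ring differ by at most $b$. Thus $|\hat\xi_t(j)-\xi_t(j)|\le b\le\varepsilon_T$, and the bound follows from (5.3). When $R=R'$ and $x=x'$, the event $E_{i,r}$ is not needed. $\square$

The last lemma takes the place of a spectral gap. Its constant depends neither on $B$ nor on the number of blocks.

**Lemma 3.** *Let $A$ and $B$ be finite. Let $A'\subset B$ be a union of translates $A_1,\dots,A_m$ of $A$ at mutual distance greater than $o$. For $f\in L^2(\mu)$ and $t>0$, put $\Delta=\|f\|_2^2-\|P^B_tf\|_2^2$. Then*
$$\|(I-\gamma_{A'})P^B_tf\|_2^2\le C_A\Delta/t,\qquad\|f-P^B_tf\|_2^2\le\Delta.$$

**Proof.** The Efron–Stein inequality [7] bounds the variance of a function of independent variables by the sum of its expected variances in each variable separately. Applied to the conditionally independent blocks, it gives
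$$\|(I-\gamma_{A'})h\|_2^2\le\sum_k\|(I-\gamma_{A_k})h\|_2^2.$$
Apply it again to Lebesgue measure on $S^{A_k}$. A variance is the minimum over $u$ of the integral of $(h-u)^2$, so it changes by a bounded factor under a change of density bounded above and below. Therefore
$$\|(I-\gamma_{A'})h\|_2^2\le C_A\sum_{i\in B}\|(I-\gamma_i)h\|_2^2=C_A\Big\langle h,\sum_{i\in B}(I-\gamma_i)h\Big\rangle.$$
The operator $\sum_{i\in B}(I-\gamma_i)$ is bounded, self-adjoint and nonnegative. Take $h=P_t^Bf$. Both claims follow from the spectral theorem and the inequalities
$$2t\lambda e^{-2t\lambda}\le1-e^{-2t\lambda},\qquad(1-e^{-t\lambda})^2\le1-e^{-2t\lambda},\qquad\lambda\ge0.\qquad\square$$

### 5.4. Proof of Theorem 2

Part (i) follows from Theorem 5 and the last assertion of Lemma 2, because $d_R$ is at most $\max_j\mathbb E^*|\hat\xi_t(j)-\xi_t(j)|$.

For (ii), let $f$ be local and Lipschitz, and write $P_t=P_t^{\mathbb Z^d}$. Apply Lemma 2 with $R=R_T$, $x=x^T$, $R'=\mathbb Z^d$, $x'=X$ and $r=C_0t_T$. Since $\Lambda_r\subset I_T$ for large $T$,
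$$\mathbb E^*f(X^*)-P_{t_T}f(X)\to0\quad\text{a.s.}$$
Countably many such $f$ determine weak convergence. It remains to prove that
$$P_tf(X)\to\mu^X(f)\quad\text{a.s. as }t\to\infty.\tag{5.4}$$

By (5.3), $P_t^Bf\to P_tf$ uniformly as $B\nearrow\mathbb Z^d$. It follows that $(P_t)$ preserves $\mu$ and is a strongly continuous semigroup of self-adjoint contractions on $L^2(\mu)$. Moreover $\partial_tP_tf=P_tLf$, where $Lf=\sum_i(\gamma_if-f)$ is a finite sum (see also [15, Chapter I]).

*Existence of the limit.* We follow Stein [22]. The averages $t^{-1}\int_0^tP_sf\,ds$ converge $\mu$-a.s. Indeed, one applies Birkhoff's theorem to the stationary process started from $\mu$, and then bounded convergence given its initial state. The spectral theorem gives
$$\int_0^\infty s\|P_sLf\|_2^2\,ds\le\|f\|_2^2/4,$$
so $\int_0^\infty s|P_sLf|^2ds$ is finite $\mu$-a.s. For $0<u<t$, integration by parts and the Cauchy–Schwarz inequality give
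$$\Big|P_tf-\frac1t\int_0^tP_sf\,ds\Big|=\Big|\frac1t\int_0^tsP_sLf\,ds\Big|\le\frac{u^2}t\sup|Lf|+\Big(\int_u^\infty s|P_sLf|^2ds\Big)^{1/2}.$$
Let $t\to\infty$ and then $u\to\infty$. We find that $P_tf$ converges $\mu$-a.s., and in $L^2(\mu)$, to some $f_\infty$.

*Identification of the limit.* Apply Lemma 3 with one block and let $B\nearrow\mathbb Z^d$. This gives $\|(I-\gamma_A)P_tf\|_2^2\le C_A\|f\|_2^2/t$. Hence $f_\infty=\gamma_Af_\infty$ for every finite $A$. By backward martingale convergence, $f_\infty$ is almost surely equal to a tail measurable function.

Since $\gamma_BP_t^Bf=\gamma_Bf$, the functions $P_t^Bf$ and $f$ have the same conditional expectation given the tail $\sigma$-field. This property passes to $P_tf$ and then to $f_\infty$, which proves (5.4).

For (3.1), apply Lemma 2 at the sites $i$ at distance more than $C_0t_T$ from the edges of their tile. They form a fraction $1-o(1)$ of $R_T$. Uniformly over them, $\mathbb E^*f(\theta_iX^*)=P_{t_T}f(\theta_{i'}X)+o(1)$, where $i'\in J_T$ corresponds to $i$ by periodicity. By stationarity, $\mathbb E|P_{t_T}f(\theta_{i'}X)-\mu(f)|$ does not depend on $i'$, and it tends to zero by (5.4). $\square$

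### 5.5. Proof of Theorem 3

For a rectangle $B$ with shortest side $\ell(B)$, put
$$U_t^B=|B|^{-1}\big(P_t^B(H_B^2)-(P_t^BH_B)^2\big).$$
This is the variance per site produced by the exact sampler, as a function of its starting point. The Markov property and the law of total variance give
$$U^B_t\ge P^B_{t-u}U^B_u,\qquad u\le t.\tag{5.5}$$
Since $\mu P_t^B=\mu$ and $\gamma_BP_t^B=\gamma_B$, we also have
$$|B|\,\mu(U_t^B)=\|H_B\|_2^2-\|P_t^BH_B\|_2^2=V(B)-\|P_t^BH_B-\gamma_BH_B\|_2^2.\tag{5.6}$$

*Step 1: fixed times.* Fix $u\ge1$. Let $q_u(x)=\sum_j\operatorname{Cov}(g_0(\xi_u),g_j(\xi_u))$, where $\xi$ is the exact sampler on $\mathbb Z^d$ started from $x$. By Lemma 1, $q_u$ is bounded.

Let $C_0u\le r\le\ell(B)$, and run the exact samplers on $B$ and on $\mathbb Z^d$ with the same rings and marks. If $i+\Lambda_{4r}\subset B$ and $\|j-i\|\le3r$, the two covariances of $g_i$ and $g_j$ differ by at most $Ce^{-cr}$, by (5.3). Lemma 1 controls the more distant $j$. There are at most $C|B|r/\ell(B)$ other indices $i$, and each contributes at most $Cr^d$. Thus
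$$\sup_x\Big|U_u^B(x)-\frac1{|B|}\sum_{i\in B}q_u(\theta_ix)\Big|\le C\Big(e^{-cr}+\frac{r^{d+1}}{\ell(B)}\Big).$$
By the mean ergodic theorem, $U^B_u\to s_u:=\mu(q_u)$ in $L^1(\mu)$ as $\ell(B)\to\infty$. By (5.5), $s_u$ is nondecreasing in $u$. Define $\sigma^2=\lim_{u\to\infty}s_u$.

*Step 2: identification of $\sigma^2$.* By (5.6), $\liminf V(B)/|B|\ge\sigma^2$ as $\ell(B)\to\infty$.

Conversely, fix a rectangle $A$ with sides $\ell_1,\dots,\ell_d$, and let $w=\max(o,2a)$. Place in $B$ translates $A_1,\dots,A_m$ of $A$ at mutual distance greater than $w$, with $|B|/m\to\prod_k(\ell_k+w)$. Let $A'$ be their union. No $g_i$ involves two of these blocks. Conditional independence and stationarity therefore give $\|(I-\gamma_{A'})H_B\|_2^2=mV(A)$. Write $H_B=(H_B-P_u^BH_B)+P_u^BH_B$, and use Lemma 3 and (5.6) to obtain
$$mV(A)\le\big(1+\sqrt{C_A/u}\big)^2\,|B|\,\mu(U_u^B).$$
Letting $\ell(B)\to\infty$ and then $u\to\infty$ yields
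$$V(A)\le\sigma^2\prod_k(\ell_k+w).\tag{5.7}$$
Hence $V(B)/|B|\to\sigma^2$ whenever $\ell(B)\to\infty$.

*Step 3: growing times.* From now on $B=B_T$ and $t=t_T$, so that $|B|/n\to1$. For fixed $u$, we have $P^B_{t-u}U_u^B\to s_u$ in $L^1(\mu)$, because $P^B_{t-u}$ is an $L^1(\mu)$ contraction that preserves constants.

If $\sigma^2=\infty$, then (5.5) shows that $U_t^B(X)\to\infty$ in probability. If $\sigma^2<\infty$, then (5.5), (5.6) and Step 2 give
$$\limsup_T\mu\big|U_t^B-P^B_{t-u}U_u^B\big|=\limsup_T\big(\mu(U_t^B)-\mu(U_u^B)\big)\le\sigma^2-s_u.$$
As $u$ is arbitrary, $U_t^B\to\sigma^2$ in $L^1(\mu)$. By (5.6), it follows in this case that
$$\|P_t^BH_B-\gamma_BH_B\|_2^2=o(n).\tag{5.8}$$

*Step 4: comparison with the bootstrap.* Use Lemma 2 with $R=R_T$, $x=x^T$, $R'=B$, $x'=X$ and $r=C_0t$. Put $Z_i=g_i(\hat\xi_t)-g_i(\xi_t)$. For all but $Cnr/\underline T$ indices $i\in B+\Lambda_a$, we have $\mathbb E^*Z_i^2\le C(\varepsilon_Tt^{d+1}+e^{-cr})$. Lemma 1 gives, almost surely,
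$$n^{-1}\operatorname{Var}^*\big(H_B(\hat\xi_t)-H_B(\xi_t)\big)\le C\big(\bar\varepsilon_Tt^{2d+1}+e^{-ct}\big)\to0.\tag{5.9}$$
Together with Step 3, this proves (i).

*Step 5: limit laws.* Assume $0<\sigma^2<\infty$, and let
$$G_T=n^{-1/2}\big(H_B(\xi_t)-P_t^BH_B(X)\big).$$
Since $\varepsilon_T\ge n^{-1/2}$, we have $t^{2d}=o(\sqrt n)$. Every sequence of values of $T$ tending to infinity has a subsequence along which $U_t^B(X)\to\sigma^2$ almost surely, and Lemma 1 applies along it. Hence the law of $G_T$ given $X$ converges weakly, in probability, to $N(0,\sigma^2)$. By (5.9), so does the law of $n^{-1/2}(H_T^*-\mathbb E^*H_T^*)$ given $X$.

The field $\xi_t$ has law $\mu$ and equals $X$ outside $B$. Given $\mathcal F_T$, the variable $n^{-1/2}(H_T-\mathbb E(H_T|\mathcal F_T))$ therefore has the same law as
$$G_T+n^{-1/2}(P_t^BH_B-\gamma_BH_B)(X).$$
The second term tends to zero in $L^2$ by (5.8). So, for every bounded Lipschitz $\varphi$,
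$$\mathbb E\Big[\varphi\Big(\frac{H_T-\mathbb E(H_T|\mathcal F_T)}{\sqrt n}\Big)\Big|\mathcal F_T\Big]\to\int\varphi\,dN(0,\sigma^2)\quad\text{in }L^1.\tag{5.10}$$
The limit law is continuous, and (ii) follows from Pólya's theorem.

Let $\Gamma_T$ be the variable in (3.3). By (5.10), for every real $u$,
$$\mathbb E\,e^{\mathrm iu(H_T-\mathbb EH_T)/\sqrt n}=e^{-u^2\sigma^2/2}\,\mathbb E\,e^{\mathrm iu\Gamma_T}+o(1).$$
Property (3.2) is equivalent to the convergence of the left side to $e^{-u^2\sigma^2/2}$ for all $u$. This holds exactly when $\Gamma_T\to0$ in probability. $\square$

### 5.6. Proof of Theorem 4

Let $K(\cdot|\cdot)$ denote relative entropy, and let $\nu_\Lambda$ be the marginal of $\nu$ on $\Lambda$. Let $\pi_\Lambda$ be the probability measure on $S^\Lambda$ with density proportional to $\exp\sum_{A\subset\Lambda}\phi_A$. The following form of the argument of [11] covers both visiting schemes.

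**Lemma 4.** *Let $d\le2$. Let $\nu^{(i)}$, $i\in\mathbb Z^d$, be probability measures on $\Omega$ whose finite-dimensional marginals have bounded densities. Suppose that, for every cube $\Lambda=\Lambda_{ko}$ with $k\ge1$,*
$$\sum_{i\in\Lambda}\Big[K\big(\nu^{(i)}_\Lambda\big|\pi_\Lambda\big)-K\big((\nu^{(i)}\gamma_i)_\Lambda\big|\pi_\Lambda\big)\Big]\le0.\tag{5.11}$$
*Then $\nu^{(i)}\gamma_i=\nu^{(i)}$ for all $i$.*

**Proof.** Fix $i\in\Lambda=\Lambda_{ko}$. Write $m=\nu^{(i)}_\Lambda$, $\tilde m=(\nu^{(i)}\gamma_i)_\Lambda$ and $D_i^k=K(m|\tilde m)$. The number $D_i^k$ is nondecreasing in $k$.

Let $\tilde p$ and $q$ be the conditional densities of $x_i$ given $x_{\Lambda\setminus\{i\}}$ under $\tilde m$ and $\pi_\Lambda$. Both lie between $c$ and $C$, the first being an average of densities of $F$. All the entropies involved are thus finite. Since $m$ and $\tilde m$ have the same marginal on $\Lambda\setminus\{i\}$, the chain rule shows that the $i$-th term of (5.11) equals
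$$D_i^k+\int\log(\tilde p/q)\,d(m-\tilde m).$$
If $i\in\Lambda_{(k-1)o}$, then $\tilde p=q$ and the integral vanishes. Otherwise its absolute value is at most $C(D_i^k)^{1/2}$, by Pinsker's inequality.

Let $a_k$ be the sum of the $D_i^k$ over $i\in\Lambda_{ko}\setminus\Lambda_{(k-1)o}$, and let $A_k=a_1+\dots+a_k$. Monotonicity, (5.11) and the Cauchy–Schwarz inequality give
$$A_k\le\sum_{i\in\Lambda_{ko}}D_i^k\le C(k^{d-1}a_k)^{1/2}.$$
If some $A_{k_0}$ were positive, then for all $k>k_0$
$$\frac1{A_{k-1}}-\frac1{A_k}\ge\frac{a_k}{A_k^2}\ge\frac c{k^{d-1}}.$$
The left side is summable and, for $d\le2$, the right side is not. So all $a_k$ vanish, and then so do all $D_i^k$. $\square$

We need two further observations.

First, a measure $\nu$ invariant under every $\gamma_i$ is Gibbs. Indeed, it is invariant under the exact raster sweep of any finite $V$. By Doeblin's condition, the iterates of this sweep converge uniformly to $\gamma_V$.

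Secondly, work on the almost sure event of Theorem 5. The coupling by bins gives $\hat\gamma_if\to\gamma_if$ uniformly for every continuous $f$. By telescoping, for every fixed list of sites,
$$\hat\gamma_{i_1}\cdots\hat\gamma_{i_m}f\to\gamma_{i_1}\cdots\gamma_{i_m}f\quad\text{uniformly}.\tag{5.12}$$

*The random scheme.* Let $\nu$ be a cluster point. If $f$ is a continuous function of $x_\Lambda$ and $\Lambda\subset R_T$, invariance gives $\sum_{i\in\Lambda}\mu^*_{T,R_T}(\hat\gamma_if-f)=0$. By (5.12),
$$\nu_\Lambda=|\Lambda|^{-1}\sum_{i\in\Lambda}(\nu\gamma_i)_\Lambda\qquad\text{for all finite }\Lambda\ne\emptyset.$$
Since $(\nu\gamma_i)_\Lambda\le C\,\nu_{\Lambda\setminus\{i\}}\otimes dx_i$, induction on $|\Lambda|$ shows that $\nu_\Lambda$ has a density bounded by $C^{|\Lambda|}$. Convexity of the relative entropy gives (5.11) with $\nu^{(i)}=\nu$. By Lemma 4, $\nu\in\mathcal G(\Phi)$.

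*The raster scheme.* We reorder the updates as a multicolor scan, a device known for Gauss–Seidel iterations [1]. Let $M=(o+1)^d$. Put $h(i)=i$ if $d=1$, and $h(i)=(o+1)i_1+i_2$ if $d=2$. For neighbors $i\prec j$ in lexicographic order,
$$0<h(j)-h(i)<M.\tag{5.13}$$

Let $(\eta^k)_{k\in\mathbb Z}$ be the stationary chain of raster sweeps on $R_T$, built from independent marks. Give the variable $\eta^k(i)$ the *date* $h(i)+kM$. It is drawn using $\eta^k(j)$ for neighbors $j\prec i$ and $\eta^{k-1}(j)$ for neighbors $j\succ i$. By (5.13), each of these is the latest variable at its site with an earlier date.

Let $\zeta^s(i)$ be the latest variable at $i$ with date at most $s$. The configuration $\zeta^{s-1}$ is a function of a sufficiently early sweep and of the subsequent marks with date at most $s-1$. It is therefore independent of the marks with later dates. Consequently, $\zeta^s$ is obtained from $\zeta^{s-1}$ by applying $\hat\gamma_i$ at all sites of $R_T$ in the class
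$$Q_s=\{i:\ h(i)\equiv s\bmod M\}.$$
No two sites of a class are neighbors. By stationarity, the law of $\zeta^s$ is $M$-periodic in $s$.

Take a sequence along which $\mu^*_{T,R_T}$ converges, and a subsequence along which the law of each $\zeta^s$ converges to some $\nu^s$. By (5.12), $\nu^s$ is obtained from $\nu^{s-1}$ by applying $\gamma_i$ at all $i\in Q_s$. Also $\nu^{s+M}=\nu^s$. Each site is redrawn once per period, so $\nu^s_\Lambda$ has a density bounded by $C^{|\Lambda|}$.

Enumerate each $Q_s$, $1\le s\le M$, by nondecreasing norm. For $i\in Q_s$, let $\nu^{(i)}$ be the result of applying to $\nu^{s-1}$ the updates at the sites of $Q_s$ that precede $i$. Its marginals have bounded densities. For a centered cube $\Lambda$, the sites of $Q_s\cap\Lambda$ come first, and the later updates in $Q_s$ leave the marginal on $\Lambda$ unchanged. The sum in (5.11) therefore telescopes to
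$$K(\nu^0_\Lambda|\pi_\Lambda)-K(\nu^M_\Lambda|\pi_\Lambda)=0.$$
By Lemma 4, none of the updates changes the measure. Thus all $\nu^s$ equal a single measure $\nu$, which is invariant under every $\gamma_i$ and hence Gibbs.

It remains to pass from $\zeta$ to $\eta^0$, whose law is $\mu^*_{T,R_T}$. Let $f$ be a continuous function of $x_\Lambda$, with $\Lambda$ finite. Choose $s_0<\min_\Lambda h$ and $s_1=\max_\Lambda h$. Starting from $\zeta^{s_0}$, perform in order of date the updates with date in $(s_0,s_1]$ and sweep index $k\le0$. Every input of such an update either belongs to $\zeta^{s_0}$ or is the output of an earlier such update. This procedure therefore produces $\eta^0$ on $\Lambda$.

Only the updates within distance $(s_1-s_0)\,o$ of $\Lambda$ matter. So, for large $T$,
$$\mu^*_{T,R_T}(f)=\mathbb E^*(\hat\gamma_{i_1}\cdots\hat\gamma_{i_m}f)(\zeta^{s_0}),$$
with a list of sites that does not depend on $T$. By (5.12), the limit is $\nu(\gamma_{i_1}\cdots\gamma_{i_m}f)=\nu(f)$. This proves (i).

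*Necessity.* If $|\mathcal G(\Phi)|>1$, there is an extreme Gibbs measure $\mu'\ne\mu$. There is also a configuration $z$ with $\gamma_{\Lambda_k}(\cdot|z)\to\mu'$ weakly [9, Theorems 7.26 and 7.12].

For fixed $k$ we argue as in [23, Theorem 2]. By (5.12), every cluster point of $\mu^*_{T,\Lambda_k}$ is invariant for the exact sampler on $\Lambda_k$ with boundary condition $z$. Hence $\mu^*_{T,\Lambda_k}\to\gamma_{\Lambda_k}(\cdot|z)$ almost surely.

Fix a metric for weak convergence. Choose $m_k\uparrow\infty$ such that, for $\underline T\ge m_k$, these two measures are within distance $1/k$ with probability at least $1-1/k$. Take $R_T=\Lambda_k$ for $m_k\le\underline T<m_{k+1}$. Then $\mu^*_{T,R_T}\to\mu'$ in probability. $\square$

### 5.7. Proofs of Propositions 1 and 2

In both cases we show that $\operatorname{Var}(H_B)=O(|B|)$ and $\operatorname{Var}(\gamma_BH_B)=o(|B|)$ under $\mu$, as $\ell(B)\to\infty$. These bounds imply $\sigma^2<\infty$ and (3.3).

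**Proof of Proposition 1.** For $\|j\|>a$ we have $|\operatorname{Cov}(g_0,g_j)|\le C\rho(\|j\|-a-1)$. The covariances are thus absolutely summable, and $\operatorname{Var}(H_B)/|B|$ has a finite limit. By Step 2 of Section 5.5, the ratio
$$\operatorname{Var}(\gamma_BH_B)/|B|=(\operatorname{Var}(H_B)-V(B))/|B|$$
also has a limit, which we may compute along the cubes $B=\Lambda_L$.

Fix $\eta\in(0,1)$. The terms of $H_B$ with $\|i\|>(1-\eta)L$ have a sum of variance at most $C(\eta L+1)L^{d-1}$, and conditioning does not increase this variance. Each of the other terms satisfies $\|\gamma_Bg_i-\mu(g)\|_2\le\rho(L-\|i\|)$. The sum of these norms is at most
$$C\eta^{1-d}\sum_{r\ge\eta L}r^{d-1}\rho(r),$$
which tends to zero. The limit is therefore at most $C\eta$ for every $\eta$. $\square$

**Proof of Proposition 2.** A stationary extreme Gibbs measure is tail trivial, hence ergodic. The densities defined by (4.1) are log-supermodular. By the FKG and Holley inequalities in the form of Preston [21], increasing functions are nonnegatively correlated under each $\gamma_B(\cdot|x)$, and $\gamma_B$ preserves monotonicity. Since $\mu$ is a weak limit of such measures, continuous increasing functions are also nonnegatively correlated under $\mu$.

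Let $M_B=\sum_{j\in B+\Lambda_{2a}}x_j$ and $\kappa=\sum_j\delta_j(g)$. The two functions $\kappa M_B\pm H_B$ are increasing, and so are their images under $\gamma_B$. Their covariances are nonnegative, which means that
$$\operatorname{Var}(H_B)\le\kappa^2\operatorname{Var}(M_B)=O(|B|),\qquad\operatorname{Var}(\gamma_BH_B)\le\kappa^2\operatorname{Var}(\gamma_BM_B).$$

Conditional covariances of coordinates are nonnegative, so
$$\operatorname{Cov}(\gamma_Bx_i,\gamma_Bx_j)\le\operatorname{Cov}(X_i,X_j).$$
If $i+\Lambda_r\subset B$, the left side is also at most $\rho_0(r)=\|\gamma_{\Lambda_r}x_0-\mathbb EX_0\|_2$, which tends to zero by tail triviality. Hence, for all $k$ and $r$,
$$\limsup_{\ell(B)\to\infty}\frac{\operatorname{Var}(\gamma_BM_B)}{|B|}\le|\Lambda_k|\,\rho_0(r)+\sum_{\|j\|>k}\operatorname{Cov}(X_0,X_j).$$
Let $r\to\infty$ and then $k\to\infty$. $\square$
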